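# How Large Must the Lines Be? Truthful-in-Expectation Energy Sharing without Subsidy on DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Congestion can break a large energy sharing market into small pockets in which prosumers profit from misreporting their costs. This paper asks how much line capacity is needed to overcome this. Prosumers are risk neutral, with public symmetric trading ranges and private convex costs whose slopes lie in a public band. Let $I$ be the number of prosumers, $L$ the number of lines, and $F$ the smallest flow limit divided by the largest trade allowed to one prosumer. Put $\kappa=\min\{F,\sqrt I\}$ and suppose $\kappa\ge2$. For every connected DC network we construct a randomized mechanism, using no prior on costs, in which truthful reporting maximizes expected payoff whatever the others report. In every realization the flow limits hold, no truthful prosumer loses, and the platform needs no subsidy. For every cost profile, the expected cost per prosumer exceeds the social optimum by $O(\kappa^{-1}\ln^2\kappa\,\ln(\kappa+L/I))$ in normalized units. When $L=O(I)$ and $I\ge F^2$, this is $O(F^{-1}\ln^3F)$, regardless of network size, topology and the number of congested lines. The rate is optimal up to the logarithms: on a long feeder, every mechanism with these properties has worst-case gap $\Omega(1/F)$. Kirchhoff's laws are essential. With general linear constraints of the same magnitude, the gap can remain constant whenever $F=o(\sqrt I)$.

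## Nomenclature

### A. Indices and Sets

- $i$, $l$: Indices of prosumers and lines.
- $X_i$: Trading range of prosumer $i$, and $X=\prod_iX_i$.
- $Y$: Set of balanced trades that satisfy the flow limits.
- $\mathcal U_i$: Set of possible saving functions of prosumer $i$.

### B. Parameters

- $I$, $L$: Numbers of prosumers and lines.
- $Q_i$: Largest trade of prosumer $i$.
- $\pi_{il}$: Distribution factor of prosumer $i$ on line $l$.
- $F_l$, $F$: Flow limit of line $l$, and $F=\min_lF_l$.
- $\kappa$: Effective market size $\min\{F,\sqrt I\}$.

### C. Decision Variables

- $q_i$, $t_i$: Net purchase and payment of prosumer $i$.
- $\sigma_i$: Random flag of prosumer $i$.
- $\phi$: Fee per unit traded.
- $\lambda_i$: Nodal price of prosumer $i$.

## I. Introduction

Rooftop generation and small batteries let an electricity customer buy in one hour and sell in the next. A platform that organizes trade among such prosumers should meet four conditions: 1) the network can deliver the trades; 2) nobody gains by misreporting; 3) nobody loses by taking part; 4) no subsidy is needed. Conditions of this kind rule out full efficiency even for two traders [1].

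The usual remedy is a large market. On a power network, however, a new prosumer typically brings a new bus and a new line, so the number of nodal prices grows as fast as the number of traders. Earlier work on this difficulty falls into three groups.

**Bidding Game based Sharing.** Chen, Mei, Wei, Low, Wierman and Liu [2] study this growth regime on networks of bounded degree. They observe that congestion can destroy uniqueness of equilibrium, restore it by price regulation, and show that the average cost gap then vanishes as $I\to\infty$; see also [3]. The regulated price is computed from each prosumer's true marginal disutility. Without regulation, nodal pricing may have no equilibrium [4]. Nash implementation reaches the optimum under general linear constraints [5], but a participant's equilibrium message depends on the costs of the others.

**VCG based Sharing.** Vickrey–Clarke–Groves (VCG) payments make truthful reporting dominant and have been proposed for electricity markets [6]. In two-sided markets they can require a large subsidy. Yenmez [7] derives the least subsidy for fully efficient trade in buyer–seller matching networks.

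**Double Auction based Sharing.** McAfee [8] avoids the subsidy by cancelling at most one trade. Babaioff, Nisan and Pavlov [9] extend this to spatial markets in which shipments can be routed at a known cost. For multi-unit traders in a single market, the mechanism of Segal-Halevi, Hassidim and Aumann [10] approaches the optimum as the traded volume grows. These guarantees rely on many trades taking place in the same market or trading component, and they do not cover flows governed by Kirchhoff's voltage law.

This paper belongs to the third group. It asks what remains of the large-network guarantee of [2] when costs are private. Throughout, trading ranges are public and symmetric, marginal costs lie in a public band, and truthfulness is in expectation over the mechanism's own randomness. There are three contributions.

1) **A guarantee governed by line capacity.** We give a mechanism that meets all four conditions on every connected DC network (Proposition 5). If $L=O(I)$ and $I\ge F^2\ge4$, its average cost gap is $O(F^{-1}\ln^3F)$ for every cost profile. There may be just one prosumer per bus, and any number of lines may be congested. To our knowledge, no earlier mechanism meeting the four conditions has a gap that tends to zero with $F$ uniformly over such networks.

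2) **Limits on all truthful mechanisms.** On a long feeder, a gap of order $1/F$ is unavoidable however many prosumers join (Proposition 1). If the distribution factors are replaced by general coefficients in $[-1,1]$, the limits may have to be of order $\sqrt I$ before the gap can be small (Proposition 2).

3) **Congestion rent pays for market power.** Every minor of a distribution factor matrix lies in $[-1,1]$. We use this to design a correlated lottery that affects few prosumers when $\kappa$ is large. Under this lottery, the expected congestion rent covers the expected influence of prosumers on their own prices, apart from a small remainder and a small set of prosumers (Proposition 4).

Several ingredients are borrowed.

- Noise is used to reduce price impact in [11], [12].
- Optimizing over a fixed range of lotteries comes from [13], and scaling payments by realized value from [14]. Raising revenue through a penalty in the VCG objective follows the potential mechanism of [15].
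- Lemma 1 is a network case of the averaging formula for minors of generalized inverses [16]. The first step of Lemma 2 adapts the determinant bound on factorization norms [17].
- Densities with a constrained log-gradient appear in differential privacy [18], and the integration by parts is Stein's [19].

Section II gives the model and Section III the impossibility results. Section IV constructs the mechanism, and Section V establishes its properties. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

## II. Model of Energy Sharing

### A. Energy Prosumers

As in [2], prosumer $i\in\{1,\dots,I\}$ must reduce its load by $D_i$. If it buys $q_i$ from the platform, with $q_i<0$ for a sale, its disutility is $f_i(D_i-q_i)$. Its saving relative to acting alone is
$$u_i(q_i)=f_i(D_i)-f_i(D_i-q_i).$$
This function is private.

**Assumption 1.** Each trade lies in a public range $X_i=[-Q_i,Q_i]$ with $Q_i>0$. On this range the disutility is convex, and its slopes lie in a public interval common to all prosumers. Prosumers maximize expected saving minus payment.

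The quadratic disutilities of [2], restricted to such ranges, satisfy the assumption when their parameters have known bounds.

Trades sum to zero, so settling every unit at the midpoint of the interval changes neither the platform's budget nor the total saving. We subtract this settlement and choose units so that $\max_iQ_i=1$ and the interval is $[-1,1]$. Then $u_i$ belongs to
$$\mathcal U_i=\{u:X_i\to\mathbb R\ \mid\ u\text{ is concave and 1-Lipschitz},\ u(0)=0\}.$$

### B. Network Constraints

The network is connected and has $L$ lines with positive susceptances. A bus may host any number of prosumers, including none. Let $\pi_{il}$ be the DC flow on line $l$ when one unit is sent from a reference bus to the bus of prosumer $i$. The deliverable trades are
$$Y=\Big\{q\in\mathbb R^I:\ \sum_iq_i=0,\quad\Big|\sum_i\pi_{il}q_i\Big|\le F_l\ \text{ for all }l\Big\}.$$
Put $F=\min_lF_l$ and $\kappa=\min\{F,\sqrt I\}$.

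### C. Energy Sharing Mechanism

A mechanism maps reports $u=(u_1,\dots,u_I)$, with $u_i\in\mathcal U_i$, to random trades $q$ and payments $t$.

**Definition 1.** A mechanism is *admissible* if the following hold for all reports.

1. In every realization, $q\in X\cap Y$.
2. Truthful reporting maximizes $\mathbb E[u_i(q_i)-t_i]$ for prosumer $i$, whatever the others report.
3. In every realization, a truthful prosumer has $u_i(q_i)-t_i\ge0$.
4. In every realization, $\sum_it_i\ge0$.

**Definition 2.** The social optimum is $W^*(u)=\max_{q\in X\cap Y}\sum_iu_i(q_i)$. The *average cost gap* of a mechanism is
$$\operatorname{Gap}=\sup_u\ \frac1I\Big(W^*(u)-\mathbb E\sum_iu_i(q_i)\Big).$$

## III. Limits of Truthful Sharing

### A. The VCG Mechanism

The smallest element of $\mathcal U_i$ is $u_i^\circ(x)=-|x|$, the type least willing to trade. Let $u^{(i)}$ be the profile $u$ with $u_i$ replaced by $u_i^\circ$. The cheapest VCG mechanism that satisfies condition 3 leaves prosumer $i$ the payoff $W^*(u)-W^*(u^{(i)})$.

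**Example.** Put $k$ buyers with $u_i(x)=x$ and $k$ sellers with $u_i(x)=-x$ at one bus, with $Q_i=1$. The total saving is $2k$, but each of the $2k$ prosumers receives a payoff of $2$. The subsidy equals the entire gain from sharing, for every $k$.

### B. Unavoidable Efficiency Loss

At one bus, a small sacrifice of trade removes this deficit. On a network, the sacrifice must be repeated in each congested pocket.

**Proposition 1.** Let $F\ge1$ be an integer and $I\ge34F$. Consider a path with one prosumer per bus, all $Q_i=1$ and all flow limits equal to $F$. Every admissible mechanism has
$$\operatorname{Gap}\ge\frac{1}{30464\,F}.$$

The proof is in Appendix A. Thus no admissible mechanism has a vanishing gap as $I\to\infty$ with the limits fixed.

Large limits alone are not enough either. The next result uses the public good obstruction of Mailath and Postlewaite [20].

**Proposition 2.** Let $I\ge4$ be a power of two and let all $Q_i=1$. There are $L=I-2$ rows of coefficients in $\{-1,1\}$ with the following property. If they replace the distribution factors in $Y$, with all limits equal to $F$, then every admissible mechanism has
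$$\operatorname{Gap}\ge\frac12-\frac{3(F+1)}{\sqrt I}.$$

The proof is in Appendix B. Both propositions hold even if conditions 3 and 4 are required only in expectation.

## IV. Randomized Sharing Mechanism

The following lemma separates power networks from the constraints in Proposition 2. Treat power balance as a line $l=0$ with $\pi_{i0}=1$ for all $i$.

**Lemma 1.** Every square submatrix of $(\pi_{il})_{1\le i\le I,\ 0\le l\le L}$ has determinant in $[-1,1]$.

*Proof.* Attach a new bus to the reference bus by a line numbered $0$, and make it the reference. This gives $\pi_{i0}=1$ and leaves the other factors unchanged.

Let $A$ be the incidence matrix without the row of the new bus, and $\beta$ the diagonal matrix of susceptances. The factors of each prosumer form a column of
$$P=\beta A^\top(A\beta A^\top)^{-1}.$$
Two prosumers at one bus give equal columns, so it suffices to bound the minors of $P$.

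Choose $k$ lines and $k$ buses. Form $A'$ from $A$ by replacing the rows of those buses with the unit row vectors of those lines. Since $AP$ is the identity, the chosen minor equals $\pm\det(A'P)$. By the Cauchy–Binet formula,
$$\det(A'P)=\frac{\sum_T\beta_T\det A'_T\det A_T}{\sum_T\beta_T(\det A_T)^2},$$
where $T$ runs over column sets that give square matrices and $\beta_T>0$ is the product of their susceptances. Both $A$ and $A'$ are totally unimodular. Hence $|\det A'_T\det A_T|\le(\det A_T)^2$ for every $T$. ∎

From now on assume $\kappa\ge2$, and put
$$N=\kappa^4,\qquad\tau=\sqrt{2\ln\frac{4N^2(L+1+2I)}{I}},\qquad\delta=\frac{2\tau}{\kappa}.$$
For $0\le l\le L$ let $g_l=(Q_i\pi_{il})_i$, and define the polyhedron
$$K=\big\{y+r:\ |g_l^\top y|\le\tau\text{ for }0\le l\le L,\quad\|r\|_\infty\le2\tau/\sqrt N\big\}.$$

**Lemma 2.** There are numbers $B_i>0$ and a convex function $\Psi$ on $\mathbb R^I$, with Lipschitz gradient and at least linear growth, such that:

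1. $\nabla\Psi(z)\in K$ for every $z$;
2. if $z$ has density proportional to $e^{-\Psi}$, then $\sum_i\Pr(|z_i|\ge B_i)\le I/N$;
3. $\sum_iB_i\le I\,(2+3\tau(1+\ln N))$.

The proof is in Appendix C. The coordinates of the signal $z$ are small on average. Its log-density gradient, read as a pattern of trades, causes only small line flows apart from a tiny remainder.

The signal determines random flags $\sigma\in\{-1,0,1\}^I$. Let $\mathcal I_0=\{i:2\delta B_i\le1\}$, and let $\bar z_i$ be $z_i$ truncated to $[-B_i,B_i]$. Given $z$, the flags are independent, with
$$\Pr(\sigma_i=\pm1\mid z)=\delta(B_i\pm\bar z_i),\qquad\Pr(\sigma_i=0\mid z)=1-2\delta B_i\tag{1}$$
for $i\in\mathcal I_0$, and $\sigma_i=0$ for $i\notin\mathcal I_0$. This law does not depend on the reports.

Call $i$ *exceptional* if $i\notin\mathcal I_0$, or $\sigma_i\ne0$, or $|z_i|\ge B_i$. Define
$$\Theta=2\delta\sum_iB_i+\frac IN,\qquad\Delta=2\Theta+\frac{8I}{\kappa}.$$
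The expected number of exceptional prosumers is at most $\Theta$, because $2\delta B_i>1$ outside $\mathcal I_0$.

For a fee $\phi\in[0,1]$, the clearing problem is
$$W(u,\phi,\sigma)=\max_{q\in X\cap Y}\sum_iw_i(q_i),\qquad w_i(x)=u_i(x)-\phi|x|-2\max\{-\sigma_ix,0\}.\tag{2}$$
Flag $+1$ discourages selling and flag $-1$ discourages buying. The market operates in three steps, with ties broken by fixed rules.

**Step 1:** Collect the reports. With $J=\lceil\log_2\kappa\rceil$, choose an integer $j$ attaining
$$\Phi(u)=\max_{0\le j\le J}\big\{\mathbb E\,W(u,2^{-j},\sigma)-j\Delta\big\}.\tag{3}$$

**Step 2:** Draw $\sigma$, and dispatch a solution $q$ of (2) with $\phi=2^{-j}$.

**Step 3:** Let $S=\sum_iu_i(q_i)$ and $U_i=\Phi(u)-\Phi(u^{(i)})$. Charge
$$t_i=u_i(q_i)-U_i\,\frac{S}{\mathbb ES},\tag{4}$$
where the ratio is taken to be zero if $\mathbb ES=0$.

The fee and the flags enter only the clearing objective. The whole payment is (4).

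## V. Properties of the Randomized Sharing Mechanism

### A. Truthfulness and Individual Rationality

**Proposition 3.** The mechanism satisfies conditions 1–3 of Definition 1. The expected payoff of a truthful prosumer is $U_i$.

The proof is in Appendix D. It works for any law of the flags that is independent of the reports. The particular law (1) is needed for the budget and the cost gap.

### B. Sharing Price and Subsidy

Fix $u$ and $\phi$, and define
$$v_i(p)=\max_{x\in X_i}\{w_i(x)-px\},\qquad R(\lambda)=\sup_{q\in Y}\lambda^\top q.$$
Both are nonnegative. The origin lies in $Y$ and in the interior of $X$, so Fenchel duality gives
$$W(u,\phi,\sigma)=\min_{\lambda\in\mathbb R^I}\Big\{\sum_iv_i(\lambda_i)+R(\lambda)\Big\}.\tag{5}$$
Let $\lambda=\lambda(\sigma)$ be the minimizer of least Euclidean norm. Its entries are nodal prices, and $R(\lambda)=\lambda^\top q$ is the congestion rent.

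Let $\lambda_i^\pm$ be the price of prosumer $i$ when its flag is reset to $\pm1$ and the other flags are kept. Measure the total price impact by
$$\Gamma=\sum_{i\in\mathcal I_0:\ |z_i|<B_i}Q_i(\lambda_i^+-\lambda_i^-).$$
Finally, let $M_i=W(u,\phi,\sigma)-W(u^{(i)},\phi,\sigma)$.

**Proposition 4.** For every $u$ and every $\phi\in[0,1]$,
$$\mathbb E\,\Gamma\le\mathbb E\,R(\lambda)+\frac{8I}{\kappa},\tag{6}$$
$$\mathbb E\sum_iM_i\le\mathbb E\,W(u,\phi,\sigma)+\Delta.\tag{7}$$
Consequently, the payments (4) satisfy $\sum_it_i\ge0$ in every realization.

The proof is in Appendix E.

**Discussion:** In [2], the congestion rent is a surplus left with the platform. Here it finances truthfulness. Congestion increases the influence of prosumers on their prices, but (6) shows that it also produces enough rent to pay for that influence. The fee has to raise only the remainder $\Delta$.

### C. Social Efficiency

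**Proposition 5 (main result).** There is an absolute constant $C$ with the following property. Under Assumption 1, on every connected DC network with $\kappa=\min\{F,\sqrt I\}\ge2$, the mechanism is admissible and
$$\operatorname{Gap}\le C\,\frac{\ln^2\kappa\ \ln(\kappa+L/I)}{\kappa}.$$

The proof is in Appendix F.

With bounded degree and a prosumer at every bus, as in [2], we have $L=O(I)$. For integer $F\ge2$ and $I\ge\max\{F^2,34F\}$, Propositions 1 and 5 then place the best achievable gap on the worst such network between
$$\Omega(1/F)\quad\text{and}\quad O(\ln^3F/F).$$
The line capacity needed for a target gap therefore scales with the size of one prosumer and does not grow with the network.

### D. Further Constraints and Computation

The proofs of Propositions 3–5 use only two facts about $Y$. It is a closed convex set of balanced trades, and it contains every balanced trade whose DC flows are at most $F$ in absolute value. They therefore allow additional constraints $|\sum_l\alpha_l\sum_i\pi_{il}q_i|\le F'$ with $F'\ge F\|\alpha\|_1$.

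The expectations in (3) and (4) may involve exponentially many flag vectors. They can be replaced by averages over $O(I^5)$ independent draws, published before the reports. Step 2 then picks one of these draws uniformly.

To see this, note that $\sum_iM_i-W$ lies in $[-I,2I]$. It changes by $O(I^2\varepsilon)$ when $\phi$ and each $u_i$ change by at most $\varepsilon$ in the supremum norm. The pairs $(u,\phi)$ have an $\varepsilon$-net of size $\exp(O(I/\varepsilon))$. Take $\varepsilon$ to be a small multiple of $I^{-2}$ and apply Hoeffding's inequality with a union bound. With probability at least $1-2^{-I}$, the sample satisfies (7) for all $(u,\phi)$ with $\Delta+1$ in place of $\Delta$, and has at most $\Theta+1$ nonzero flags on average. For such a sample, Propositions 3 and 5 hold with $\Delta+1$ used in (3).

## VI. Illustrative Examples

### A. Benchmark Case

Return to the example of Section III.A with $\phi=0$. Suppose $b$ buyers have flag $-1$ and $s$ sellers have flag $+1$. Then $W=2\min\{k-b,k-s\}$.

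If $b\ne s$, only the active prosumers on the short side have $M_i>0$, and $\sum_iM_i=W$. A deficit therefore arises only at a tie. For small $\delta$ and large $\delta k$, independent flags of rate $\delta$ give a tie with probability of order $(\delta k)^{-1/2}$. If the two rates are $\delta(1-\zeta)$ and $\delta(1+\zeta)$, with a common $\zeta$ uniform on $[-1,1]$, the order improves to $(\delta k)^{-1}$.

On a meshed network, the pockets in which ties can occur depend on the private costs. Lemma 2 supplies one correlated signal that works for all of them.

### B. Impact of Flow Limit

Let $F=I^{1/4}$ and $L\le I$. On every DC network, Proposition 5 gives a gap of $O(I^{-1/4}\ln^3I)$. Under the constraints of Proposition 2, every admissible mechanism has gap at least $1/2-o(1)$. Both systems have the same limits and coefficients in $[-1,1]$, but the second violates the determinant bound of Lemma 1.

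## VII. Conclusion

For risk-neutral prosumers with public symmetric ranges and bounded private marginal costs, this paper establishes three facts.

1) Truthful, voluntary and subsidy-free sharing has average cost gap $O(F^{-1}\ln^3F)$ on every connected DC network with $L=O(I)$ and $I\ge F^2\ge4$.

2) A worst-case gap of order $1/F$ remains however many prosumers join.

3) The positive result fails for general linear constraints.

The guarantee is additive, and its constants are large and have not been optimized. We do not claim that the rate is tight when $I<F^2$. Private trading ranges, deterministic mechanisms and AC power flow are not covered.

## References

[1] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *J. Econ. Theory*, vol. 29, 1983.

[2] Y. Chen, S. Mei, W. Wei, S. H. Low, A. Wierman, and F. Liu, "Buy or sell? Energy sharing of prosumers on constrained networks," arXiv:1906.09891, 2019.

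[3] Y. Chen, C. Zhao, S. H. Low, and A. Wierman, "An energy sharing mechanism considering network constraints and market power limitation," *IEEE Trans. Smart Grid*, vol. 14, 2023.

[4] W. Tang and R. Jain, "A Nash equilibrium need not exist in the locational marginal pricing mechanism," arXiv:1310.4282, 2013.

[5] A. Sinha and A. Anastasopoulos, "A general mechanism design methodology for social utility maximization with linear constraints," arXiv:1503.02240, 2015.

[6] Y. Xu and S. H. Low, "An efficient and incentive compatible mechanism for wholesale electricity markets," *IEEE Trans. Smart Grid*, vol. 8, 2017.

[7] M. B. Yenmez, "Self-financing efficient trade in networks," arXiv:2612.36011, 2026.

[8] R. P. McAfee, "A dominant strategy double auction," *J. Econ. Theory*, vol. 56, 1992.

[9] M. Babaioff, N. Nisan, and E. Pavlov, "Mechanisms for a spatially distributed market," *Games Econ. Behav.*, vol. 66, 2009.

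[10] E. Segal-Halevi, A. Hassidim, and Y. Aumann, "MUDA: A truthful multi-unit double-auction mechanism," in *Proc. AAAI*, 2018.

[11] J. M. Swinkels, "Efficiency of large private value auctions," *Econometrica*, vol. 69, 2001.

[12] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, "The price of anarchy in large games," in *Proc. STOC*, 2016.

[13] S. Dobzinski and S. Dughmi, "On the power of randomization in algorithmic mechanism design," in *Proc. FOCS*, 2009.

[14] R. Lavi and C. Swamy, "Truthful and near-optimal mechanism design via linear programming," *J. ACM*, vol. 58, 2011.

[15] S. Dobzinski and S. Ovadia, "Combinatorial cost sharing," in *Proc. ACM EC*, 2017.

[16] J. Miao and A. Ben-Israel, "Minors of the Moore–Penrose inverse," *Linear Algebra Appl.*, vol. 195, 1993.

[17] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," arXiv:1408.1376, 2014.

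[18] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[19] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[20] G. J. Mailath and A. Postlewaite, "Asymmetric information bargaining problems with many agents," *Rev. Econ. Stud.*, vol. 57, 1990.

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[22] S. Artstein-Avidan, B. Klartag, and V. Milman, "The Santaló point of a function, and a functional form of the Santaló inequality," *Mathematika*, vol. 51, 2004.

## Appendix A: Proof of Proposition 1

We construct a random profile and bound the expected loss from below.

*The profile.* Let $k=16F$ and $m=\lfloor I/(34F)\rfloor$, so $m\ge I/(68F)$. Along the path place $m$ sections of $2k$ buses, with a spacer of $2F$ buses between consecutive sections. The remaining prosumers lie at the end and have saving $-|x|$. All others have a linear saving $\theta_ix$.

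Section $j$ has reference price $p_j=(-1)^j/2$. Its prosumers alternate between buyers, with $\theta_i=p_j+1/2$, and sellers, with $\theta_i=p_j-1/2$. In a spacer, the $F$ prosumers nearer the low-price section are sellers with $\theta_i=-1$. The other $F$ are buyers with $\theta_i=1$. Put $d_i=1$ for buyers, $d_i=-1$ for sellers, and $d_i=0$ for the remaining prosumers.

Independently, each section stays unchanged with probability $7/8$. Otherwise one uniformly chosen member is *shaded*: its $\theta_i$ is replaced by $\theta_i-\frac34d_i$. All slopes stay in $[-1,1]$.

*The loss.* The trade $d$ is feasible. It fills the middle line of every spacer in the direction from low to high price.

Define prices that are constant on each zone cut out by these middle lines. The price in the zone of section $j$ is $p_j$ if the section is unchanged, and $p_j-\frac38d_i$ if its member $i$ is shaded. Low zones have negative prices and high zones have positive prices. Hence $\lambda^\top q\le\lambda^\top d$ for every $q\in Y$.

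All prices have absolute value at most $7/8$, and $d_i(\theta_i-\lambda_i)\ge1/8$ whenever $d_i\ne0$. So $d_i$ maximizes $u_i(x)-\lambda_ix$ for every $i$, and every feasible $q$ satisfies
$$\sum_iu_i(d_i)-\sum_iu_i(q_i)\ge\frac18\sum_{i\text{ shaded}}(1-d_iq_i)\ge0.$$
In particular, $d$ is socially optimal.

Let $x_i=\mathbb E[d_iq_i\mid i\text{ shaded}]$, and let $\bar x$ be its average over the $2km$ section members. Each is shaded with probability $1/(16k)$. The expected total loss is therefore at least
$$m(1-\bar x)/64.\tag{A.1}$$

*The budget.* A member of an unchanged section can report its shaded type. By truthfulness and the individual rationality of that type, its conditional expected payoff is at least $\frac34x_i$. All other payoffs are nonnegative. The expected sum of payoffs is thus at least
$$\tfrac78\cdot\tfrac34\cdot2km\,\bar x=\tfrac{21}{16}km\,\bar x.$$
Without subsidy, it is at most the total saving, which is at most $km+2Fm=\frac{18}{16}km$. Hence $\bar x\le6/7$.

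By (A.1), the expected loss is at least $m/448\ge I/(30464F)$. Some profile has at least this loss. ∎

## Appendix B: Proof of Proposition 2

Take a Sylvester–Hadamard matrix of order $I$ whose first row is all ones. Call its second row $d$, and use the other rows as constraints.

The rows are orthogonal and have norm $\sqrt I$. So $d$ is feasible, and every feasible $q$ has the form $\alpha d+e$ with $|\alpha|\le1$ and $\|e\|_2\le F$.

Let $u_i(x)=\theta_id_ix$, where the $\theta_i$ are independent and equal $1$ with probability $3/4$ and $-1$ otherwise. Then $\mathbb EW^*\ge I/2$. For an admissible mechanism put
$$x_i=d_iq_i,\qquad a=\mathbb E\sum_i\theta_ix_i,\qquad b=\mathbb E\sum_ix_i.$$

Type $1$ can report $-1$, so its expected payoff is at least $2\,\mathbb E[x_i\mid\theta_i=-1]$. Type $-1$ has nonnegative payoff. Without subsidy,
$$a\ge\frac32\sum_i\mathbb E[x_i\mid\theta_i=-1]=3(b-a).$$
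Thus $b\le4a/3$.

Since $x_i=\alpha+d_ie_i$ and $\theta_i-\frac12$ is centered with variance below $1$, the Cauchy–Schwarz inequality gives
$$a-\frac b2=\mathbb E\sum_i\Big(\theta_i-\frac12\Big)x_i\le(1+F)\sqrt I.$$
Together these yield $a\le3(1+F)\sqrt I$. As $a$ is the expected total saving, the claim follows. ∎

## Appendix C: Proof of Lemma 2

We use two published inequalities.

- *Šidák's inequality* [21]. If $Z_1,\dots,Z_m$ are centered and jointly Gaussian, then $\Pr(|Z_k|\le a_k\text{ for all }k)\ge\prod_k\Pr(|Z_k|\le a_k)$.
- *The functional Santaló inequality*, due to K. Ball for even functions; see [22]. If $f,g:\mathbb R^I\to[0,\infty)$ are even and integrable, and $f(z)g(s)\le e^{-s^\top z}$ for all $s,z$, then $\int f\int g\le(2\pi)^I$.

*Step 1: a covariance matrix.* We claim that some positive semidefinite $\Omega$ satisfies
$$g_l^\top\Omega g_l\le1\ \ (0\le l\le L),\qquad\operatorname{tr}\Sigma\le9I(1+\ln N)^2,\quad\text{where }\Sigma=(\Omega+N^{-1}\mathrm{Id})^{-1}.\tag{C.1}$$

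Minimizing $\operatorname{tr}\Sigma$ under the first group of constraints is a strictly feasible convex problem. By Lagrange duality its value is
$$\sup_{\mu\ge0}\Big[\inf_{\Omega\succeq0}\{\operatorname{tr}\Sigma+\operatorname{tr}(H\Omega)\}-T\Big],\qquad H=\sum_l\mu_lg_lg_l^\top,\quad T=\sum_l\mu_l.$$

Let $h_1\ge\dots\ge h_I\ge0$ be the eigenvalues of $H$. The sum of the principal $k\times k$ minors of $H$ is at least $h_k^k$. By Lemma 1 and $Q_i\le1$, the matrix with rows $g_l$ has all minors in $[-1,1]$. The Cauchy–Binet formula therefore gives
$$h_k^k\le\binom Ik\frac{T^k}{k!}\le\Big(\frac{e^2IT}{k^2}\Big)^k.$$

Choose $\Omega$ diagonal in an eigenbasis of $H$, and use
$$\inf_{x\ge0}\{(x+1/N)^{-1}+hx\}\le\min\{N,2\sqrt h\}.$$
Apply the bound $N$ for $k\le I/N$, and the bound $2\sqrt{h_k}$ for the other $k$. Since $\sum_{I/N<k\le I}1/k\le1+\ln N$, the bracket above is at most
$$I+2e\sqrt{IT}\,(1+\ln N)-T\le I+e^2I(1+\ln N)^2<9I(1+\ln N)^2.$$
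This proves (C.1).

Put $B_i=\tau\sqrt{\Sigma_{ii}}+2$. Property 3 follows from (C.1) and the Cauchy–Schwarz inequality.

*Step 2: the density.* Define
$$\Psi(z)=\max_{s\in K}\big\{s^\top z-\tfrac12s^\top\Sigma s\big\}.$$
This is the conjugate of a strongly convex function. It is convex and even, and its gradient is Lipschitz and equals the maximizer. This proves property 1. Since $K$ contains a neighborhood of the origin, $\Psi$ grows at least linearly.

Dropping the constraint gives $\Psi(z)\le\frac12z^\top\Sigma^{-1}z$, so
$$\int e^{-\Psi}\ge(2\pi)^{I/2}(\det\Sigma)^{1/2}.\tag{C.2}$$

*Step 3: the tails.* Let $K_0$ be the set of sums $s=y+r$ such that
$$|g_l^\top y|\le\tau\ \ \forall l,\qquad|r_i|\le\tau/\sqrt N\ \ \forall i,\qquad|(\Sigma s)_i|\le B_i-2\ \ \forall i.$$
It is a symmetric polytope containing a neighborhood of the origin.

Take independent centered Gaussian vectors $y$ and $r$ with covariances $\Omega$ and $N^{-1}\mathrm{Id}$. Then $s=y+r$ has covariance $\Sigma^{-1}$, and $\Sigma s$ has covariance $\Sigma$. Each of the $m=L+1+2I$ displayed constraints fails with probability at most $2e^{-\tau^2/2}=I/(2N^2m)$. By Šidák's inequality,
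$$\Pr(s\in K_0)\ge\Big(1-\frac I{2N^2m}\Big)^m\ge e^{-I/N^2}.$$
Hence $g(s)=e^{-s^\top\Sigma s/2}\mathbf 1_{K_0}(s)$ satisfies
$$\int g\ge(2\pi)^{I/2}(\det\Sigma)^{-1/2}e^{-I/N^2}.\tag{C.3}$$

Let $\rho(z)=N^{-1}\sum_i\max\{|z_i|-B_i+1,0\}$. Fix $z$ and $s\in K_0$. Put $\eta_i=\operatorname{sign}(z_i)/N$ if $|z_i|>B_i-1$, and $\eta_i=0$ otherwise.

Since $1/N\le\tau/\sqrt N$, we have $s+\eta\in K$. Since $\Sigma\preceq N\,\mathrm{Id}$, we have $\eta^\top\Sigma\eta\le\|\eta\|_1$. Using $s+\eta$ in the definition of $\Psi$ gives
$$\Psi(z)\ge s^\top z-\tfrac12s^\top\Sigma s+\sum_i|\eta_i|\big(|z_i|-(B_i-2)-\tfrac12\big)\ge s^\top z-\tfrac12s^\top\Sigma s+\rho(z).$$

Thus the even function $f=e^{\rho-\Psi}$ satisfies $f(z)g(s)\le e^{-s^\top z}$. This also shows that $f$ is integrable, because $K_0$ contains a neighborhood of the origin. The Santaló inequality, (C.2) and (C.3) now give
$$\mathbb Ee^{\rho(z)}=\frac{\int f}{\int e^{-\Psi}}\le e^{I/N^2}.$$
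By Jensen's inequality, $\mathbb E\rho(z)\le I/N^2$. The number of indices with $|z_i|\ge B_i$ is at most $N\rho(z)$, which proves property 2. ∎

## Appendix D: Proof of Proposition 3

Condition 1 holds by (2).

The zero trade is feasible and $w_i\le u_i$, so $S\ge W\ge0$ in every realization. At fee $1$ every $w_i$ is nonpositive, so the term $j=0$ in (3) is zero. Together with $u_i^\circ\le u_i$, this gives
$$0\le\Phi(u^{(i)})\le\Phi(u)\le\mathbb ES.\tag{D.1}$$
Thus $U_i\ge0$, and $U_i=0$ if $\mathbb ES=0$. By (4), the payoff of a truthful prosumer is nonnegative in every realization and has mean $U_i$. This proves condition 3.

Now let prosumer $i$ report $\hat u_i$, giving the profile $\hat u$, the index $\hat j$ and the trades $\hat q(\sigma)$. Its expected payoff is
$$\mathbb E[u_i(\hat q_i)-\hat u_i(\hat q_i)]+\Phi(\hat u)-\Phi(u^{(i)}).$$
The first two terms sum to $\mathbb E\sum_kw_k(\hat q_k)-\hat j\Delta$, where the $w_k$ are formed from the profile $u$ and the fee $2^{-\hat j}$. By (2) and (3), this is at most $\Phi(u)$. The expected payoff is therefore at most $U_i$, which proves condition 2. ∎

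## Appendix E: Proof of Proposition 4

*Step 1: monotonicity of prices.* Replace one function $w_i$ by a continuous concave function $\tilde w_i$ such that $\tilde w_i-w_i$ is nondecreasing. We claim that the least-norm prices satisfy $\tilde\lambda_i\ge\lambda_i$.

For almost every $p$, the maximizers $x(p)$ and $\tilde x(p)$ defining $v_i$ and $\tilde v_i$ are unique, and then $\tilde x(p)\ge x(p)$. Since $v_i'=-x$ and $\tilde v_i'=-\tilde x$, the function $\tilde v_i-v_i$ is nonincreasing.

Let $G$ and $\tilde G$ be the two objectives in (5). If $\tilde\lambda_i<\lambda_i$, then
$$0\ge\tilde G(\tilde\lambda)-\tilde G(\lambda)\ge G(\tilde\lambda)-G(\lambda)\ge0.$$
Both vectors would then minimize both objectives. Uniqueness of the least-norm minimizer gives $\tilde\lambda=\lambda$, a contradiction.

*Step 2: size of prices.* Since $w_i(x)\ge-4|x|$, we have $v_i(p)\ge Q_i(|p|-4)$. Also $W\le\sum_iQ_i$ and $R\ge0$. By (5),
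$$\sum_iQ_i|\lambda_i|\le5\sum_iQ_i\le5I.\tag{E.1}$$
In particular, some prosumer $k$ has $|\lambda_k|\le5$.

*Step 3: proof of (6).* Let $P_i(z)=Q_i\,\mathbb E[\lambda_i\mid z]$. There are finitely many flag vectors, so $P_i$ is bounded and Lipschitz. Differentiating the probabilities (1) gives, almost everywhere,
$$\sum_i\partial_iP_i(z)=\delta\,\mathbb E[\Gamma\mid z].$$
Integrate by parts against $e^{-\Psi}$, which decays exponentially. This yields
$$\delta\,\mathbb E\Gamma=\mathbb E\sum_i\partial_i\Psi(z)\,Q_i\lambda_i.\tag{E.2}$$

We bound the sum on the right in each realization. Write $\nabla\Psi(z)=y+r$ as in the definition of $K$. With $k$ from Step 2 and $\mathbf e_k$ the $k$th unit vector, put
$$\xi=(Q_iy_i)_i-(g_0^\top y)\,\mathbf e_k.$$
The trade $\xi$ is balanced. Its flow on line $l$ is $g_l^\top y-(g_0^\top y)\pi_{kl}$, which has absolute value at most $2\tau$ because $|\pi_{kl}|\le1$.

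Since $2\tau/\delta=\kappa\le F$, we have $\xi/\delta\in Y$. Hence $\lambda^\top\xi\le\delta R(\lambda)$. Using (E.1) for the part involving $r$,
$$\sum_i\partial_i\Psi(z)\,Q_i\lambda_i\le\delta R(\lambda)+5\tau+\frac{10\tau I}{\sqrt N}.$$
Substitute this into (E.2) and divide by $\delta=2\tau/\kappa$. As $\sqrt N=\kappa^2\le I$,
$$\mathbb E\Gamma\le\mathbb ER(\lambda)+\frac{5\kappa}2+\frac{5I}\kappa\le\mathbb ER(\lambda)+\frac{8I}\kappa.$$

*Step 4: proof of (7).* Let $w_i^+,w_i^0,w_i^-$ be the function $w_i$ under the three flags. The differences $w_i^+-w_i^0$ and $w_i^0-w_i^-$ are nondecreasing. By Step 1, the price of prosumer $i$ under flag $0$ lies in $[\lambda_i^-,\lambda_i^+]$. In particular, every term of $\Gamma$ is nonnegative.

Suppose $\sigma_i=0$. Let $\lambda^\circ$ be the price vector for the profile $u^{(i)}$, in which prosumer $i$ has $w_i^\circ(x)=-(1+\phi)|x|$. The differences
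$$w_i^+(x)-w_i^\circ(x)=x+u_i(x),\qquad w_i^\circ(x)-w_i^-(x)=x-u_i(x)$$
are nondecreasing because $u_i$ is 1-Lipschitz. So $\lambda_i^\circ$ also lies in $[\lambda_i^-,\lambda_i^+]$.

Evaluate the objective in (5) for the profile $u$ at $\lambda^\circ$. It differs from the objective for $u^{(i)}$ only in the $i$th term, which is nonnegative in both. Since $v_i$ is $Q_i$-Lipschitz,
$$M_i\le v_i(\lambda_i^\circ)\le v_i(\lambda_i)+Q_i(\lambda_i^+-\lambda_i^-).$$

Use this bound for the prosumers that are not exceptional. For the others use $M_i\le2$, which follows from $u_i-u_i^\circ\le2$. With $n_{\rm ex}$ exceptional prosumers, (5) gives
$$\sum_iM_i\le\sum_iv_i(\lambda_i)+\Gamma+2n_{\rm ex}=W-R(\lambda)+\Gamma+2n_{\rm ex}.$$
Taking expectations and using (6) and $\mathbb En_{\rm ex}\le\Theta$ proves (7).

*Step 5: the budget.* We show that $\sum_iU_i\le\mathbb ES$. If the mechanism selects $j=0$, then $\Phi(u)=0$, and every $U_i$ is zero by (D.1).

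Otherwise let $\phi=2^{-j}$ and $V=\mathbb E\sum_i|q_i|$. The selected trades are also feasible at the fee $2\phi$, and index $j$ is at least as good as $j-1$ in (3). Hence
$$\mathbb EW(u,\phi,\sigma)-\Delta\ge\mathbb EW(u,2\phi,\sigma)\ge\mathbb EW(u,\phi,\sigma)-\phi V.$$
Thus $\phi V\ge\Delta$. Using the same index $j$ as a candidate in $\Phi(u^{(i)})$ shows that $U_i\le\mathbb EM_i$. By (7),
$$\sum_iU_i\le\mathbb EW+\Delta\le\mathbb EW+\phi V\le\mathbb ES.$$

If $\mathbb ES>0$, then (4) gives $\sum_it_i=S\,(1-\sum_iU_i/\mathbb ES)\ge0$. If $\mathbb ES=0$, then $\sum_it_i=S\ge0$. ∎

## Appendix F: Proof of Proposition 5

Admissibility follows from Propositions 3 and 4.

In (3) take $j=J$, and use a socially optimal trade as a candidate in (2) for every $\sigma$. The fee reduces the objective by at most $2^{-J}I\le I/\kappa$. The flags reduce it by at most $2\Theta$ in expectation. By (D.1),
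$$\mathbb ES\ge\Phi(u)\ge W^*(u)-\frac I\kappa-2\Theta-J\Delta\ge W^*(u)-(J+1)\Delta.$$

By Lemma 2,
$$\frac\Delta I\le\frac{8\tau\,(2+3\tau(1+\ln N))}{\kappa}+\frac2N+\frac8\kappa.$$
For $\kappa\ge2$ we have $\tau\ge1$ and $\tau^2=O(\ln(\kappa+L/I))$, while both $1+\ln N$ and $J+1$ are $O(\ln\kappa)$. All implied constants are absolute. Therefore
$$\operatorname{Gap}\le\frac{(J+1)\Delta}{I}\le C\,\frac{\ln^2\kappa\ \ln(\kappa+L/I)}{\kappa}.\qquad∎$$
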